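# A Parallel Complexity Theory for Deep Random Networks via Smoothed Newton Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The forward pass of an $L$-layer network takes $L$ sequential steps. A recent line of work replaces it by a few linear recurrences, each solved by a parallel scan. Existing theory bounds the number of scans for sufficiently contracting systems. Deep networks, however, are usually initialized at the edge of chaos, where that theory gives nothing better than $L$.

We determine the number of scans needed for Gaussian networks whose width $m$ is polynomially large in $L$. For ReLU with He initialization, we compute the forward pass *exactly* with $(2+o(1))\log_3L+O(\log\log m)$ scans, and we prove that no scan algorithm improves the constant 2. Plain Newton iteration from a random guess needs $\Omega(L)$ scans.

Both bounds on the optimal number of scans come from an exact law. In a non-chaotic network, the least squared error achievable with $t$ scans equals, up to a vanishing term, the probability that an explicit branching process has Horton–Strahler number above $t$. A smoothed Newton iteration attains it. Ordered networks thus need $O(\log\log\frac1\varepsilon)$ scans for error $\varepsilon$, and critical networks need $\Theta(\log L)$. We also prove that chaotic networks need $\Theta(L)$. Our upper bounds extend to recurrent networks and to adversarially perturbed ReLU networks.

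# 1 Introduction

Parallel hardware makes the width of a network cheap, but each layer still has to wait for the previous one. In the worst case this seems unavoidable: ReLU networks simulate Boolean circuits, so evaluating them is P-hard [19].

*Linear* recurrences are an exception. Composition of affine maps is associative, so $L$ linear steps can be carried out in $O(\log L)$ stages by a *parallel scan* [2]. DeepPCR [7] and DEER [21] use this for nonlinear networks. They guess all hidden states, linearize every layer at the guess, run a scan, and repeat. This is Newton's method, and its value depends on how many scans it takes.

The method always terminates within $L$ iterations [14]. Gonzalez et al. [13] relate its speed to the largest Lyapunov exponent. They obtain $O(\log L)$ iterations for sufficiently contracting systems, and show that chaotic systems give ill-conditioned problems. Their global rate has a prefactor that can be exponential in $L$. Their local rate needs Lipschitz Jacobians, which excludes ReLU, and at exponent zero it applies within a radius of order $L^{-2}$. Ill-conditioning, moreover, is not a lower bound against other algorithms. See [11, 12] for recent accounts.

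**Motivation.** The case of exponent zero is the one that deep learning uses. Standard initializations are chosen so that signals neither grow nor decay with depth [17, 23, 24]. In a He-initialized ReLU network every layer Jacobian has spectral norm above 2, and the input is forgotten only at a polynomial rate. We therefore ask:

*Can a network at the edge of chaos be evaluated in polylogarithmic parallel time?*

*How many scans are necessary, and which linear recurrences should one solve?*

## 1.1 Our Result

We answer both questions for Gaussian networks of width $m\ge\mathsf{poly}(L)$. Let $\chi$ be the mean squared slope of the normalized activation.

- If $\chi<1$, then $O(\log\log\frac1\varepsilon)$ scans give error $\varepsilon$, whatever the depth.
- If $\chi=1$, there is a sharp cutoff. It is at $\log_2L$ scans for smooth activations and at $2\log_3L$ scans for ReLU.
- If $\chi>1$, every scan algorithm needs $\Omega(L)$ scans to get below a constant error.

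To our knowledge, no sublinear bound was previously known at $\chi=1$.

**Our Contributions.**

- We prove a lower bound against all adaptive scan algorithms, with unlimited computation between scans. (See Section 4.1.)
- For $\chi\le1$, we give one algorithm that matches this bound at every layer and after every scan. It linearizes a Gaussian smoothing of the activation. (See Sections 2.1 and 4.1.)
- We show that plain Newton iteration from a random guess needs exponentially more scans. (See Section 4.2.)
- We extend the upper bounds to perturbed weights and to shared weights. (See Section 6.)

**Scope.** Our polynomials have large degree, and we have not optimized them. We count arithmetic operations on real numbers. As with full Newton iteration, a scan costs $O(Lm^3)$ work, against $O(Lm^2)$ for the sequential pass. The lower bounds count scans and are not circuit lower bounds.

## 1.2 Other Related Works

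Jacobi [26], Picard [25] and Newton iterations were placed in one framework of linear recurrences in [12]. Multigrid methods parallelize residual networks that are close to a differential equation [15]. Our networks have no such limit.

The kernel $\kappa$ below is the dual activation of [8], and its reading as an offspring generating function is from [20]. The link between Newton iterates for polynomial fixed-point equations and Strahler numbers of trees is known from program analysis [9]. Strahler numbers of critical Galton–Watson trees are analyzed in [4, 18], and Lemma 7.2 is a finite-depth version of such estimates.

Smoothing a nonsmooth equation before a Newton step is classical [6], as is linearizing with respect to a Gaussian posterior [10]. Our lower bound uses Gaussian conditioning [3], in the spirit of the optimality proofs for approximate message passing [5, 22]. The difference is that one scan passes through all $L$ matrices in turn. For perturbed weights we use matrix bounds and a sign-counting argument of Allen-Zhu, Li and Song [1].

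# 2 Preliminaries

We write $Z$ for a standard Gaussian and $\circ$ for the coordinatewise product. Scalar functions act on vectors coordinatewise.

Fix a Lipschitz, non-affine activation $\phi$ and a bias level $\sigma\ge0$. Scale $\phi$ so that $\mathbb E\,\phi(Z+b)^2=1$ for an independent $b\sim\mathcal N(0,\sigma^2)$. Constants and polynomials may depend on $\phi$ and $\sigma$. The parameters $\varepsilon,\delta,\eta$ lie in $(0,\frac14)$.

**Definition 2.1** (random network). Let $\mathbf W_1,\dots,\mathbf W_L\in\mathbb R^{m\times m}$ have $\mathcal N(0,1)$ entries and let $b_1,\dots,b_L\in\mathbb R^m$ have $\mathcal N(0,\sigma^2)$ entries, all independent. For a fixed unit input $x_0\in\mathbb R^m$, let
$$h_\ell=\tfrac1{\sqrt m}\,\phi(\mathbf W_\ell x_{\ell-1}+b_\ell),\qquad x_\ell=h_\ell/\|h_\ell\| .$$
If $h_\ell=0$, let $x_\ell$ be a fixed unit vector.

The *ReLU network* has $\phi(z)=\sqrt2\max\{z,0\}$ and $\sigma=0$. Here normalization only changes the scale. The usual He-initialized network
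$$f_0=x_0,\qquad f_\ell=\max\{\sqrt{2/m}\,\mathbf W_\ell f_{\ell-1},\,0\}$$
satisfies $f_\ell=\|h_1\|\cdots\|h_\ell\|\,x_\ell$.

Expand $\phi(\cdot+b)$ in orthonormal Hermite polynomials, and let $p_k$ be the mean square, over $b$, of the $k$-th coefficient. Then $\sum_kp_k=1$. Put $\kappa(c)=\sum_kp_kc^k$. For standard Gaussians $g,g'$ with correlation $c$,
$$\mathbb E\,\phi(g+b)\phi(g'+b)=\kappa(c),\qquad \mathbb E\,\phi'(g+b)\phi'(g'+b)=\kappa'(c).\tag{2.1}$$
Define
$$\chi=\kappa'(1),\qquad \rho(u)=\chi-\kappa'(1-u).$$
The network is *ordered*, *critical* or *chaotic* according as $\chi<1$, $\chi=1$ or $\chi>1$.

Since $\phi$ is not affine, $p_k>0$ for some $k\ge2$. Hence $\kappa'$ is convex and strictly increasing on $[0,1]$, with $\kappa'(0)<1$. The function $\rho$ is concave and increasing, with $\rho(0)=0$. Also, $\chi\le1$ forces $p_0>0$.

**Assumption 2.2.** If $\chi\le1$, there is $\alpha\in(0,1]$ such that $\rho(u)/u^\alpha$ has a finite positive limit as $u\to0$.

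This holds with $\alpha=1$ whenever $\phi'$ is Lipschitz. The ReLU network has $\kappa'(c)=1-\frac1\pi\arccos c$, so it is critical with $\alpha=\frac12$.

## 2.1 Scans and the Algorithm

**Definition 2.3** (scan). A scan is specified by vectors $y_0,a_\ell\in\mathbb R^m$ and matrices $\mathbf M_\ell,\mathbf N_\ell\in\mathbb R^{m\times m}$. For all $\ell\in[L]$ it returns
$$z_\ell=\mathbf W_\ell y_{\ell-1},\qquad y_\ell=a_\ell+\mathbf M_\ell z_\ell+\mathbf N_\ell y_{\ell-1}.$$
A *scan algorithm* knows $\phi$, $x_0$ and the biases, and accesses the weights only through scans. It may choose each scan by any randomized function of the earlier answers. Its estimate of $x_\ell$ after $t$ scans is the vector $y_\ell^t$ returned by scan $t$.

A scan takes parallel time $O(\log L\log m)$ [2]. Any post-processing can be written as one more scan with $\mathbf M_\ell=\mathbf N_\ell=0$. Jacobi, Picard, Newton and Newton with scaled Jacobians are scan algorithms, as is any extrapolation of their iterates. Methods that read individual weights or multiply by $\mathbf W_\ell^\top$ are outside the model.

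**Definition 2.4** (schedule). For $0\le s\le s'\le1$ let $\Phi(s,s')=\kappa(s)+\kappa'(s)(s'-s)$. Define
$$s^0_\ell=0,\qquad s^{t+1}_0=1,\qquad s^{t+1}_\ell=\Phi(s^t_{\ell-1},s^{t+1}_{\ell-1}),\qquad u^t_\ell=1-s^t_\ell .$$

Convexity gives $\kappa(s)\le\Phi(s,s')\le\kappa(s')$. By induction on $\ell$, we get $0\le s_\ell^t\le s_\ell^{t+1}\le1$, so the schedule is well defined.

For $s\in[0,1]$, define the smoothed activation and smoothed slope
$$\psi_s(g,b)=\mathbb E_Z\,\phi(\sqrt s\,g+b+\sqrt{1-s}\,Z),\qquad \dot\psi_s(g,b)=\mathbb E_Z\,\phi'(\sqrt s\,g+b+\sqrt{1-s}\,Z).$$

**Definition 2.5** (smoothed Newton). Let $y^0_\ell=0$. Scan $t+1$ starts from $y_0^{t+1}=x_0$. At layer $\ell$ put $s=s^t_{\ell-1}$, $\hat y=y^t_{\ell-1}/\|y^t_{\ell-1}\|$ (with $0/0=0$) and $g=\mathbf W_\ell\hat y$. Then
$$y^{t+1}_\ell=\tfrac1{\sqrt m}\Big(\psi_s(g,b_\ell)+\dot\psi_s(g,b_\ell)\circ\mathbf W_\ell(\mathbf I-\hat y\hat y^\top)\,y^{t+1}_{\ell-1}\Big).\tag{2.2}$$

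This is a scan, because $\hat y$ and $g$ are known from the previous one. Each row $s^{t+1}$ of the schedule is itself given by a scalar linear recurrence.

# 3 Our Results and Techniques

**Theorem 1** (ReLU). *Consider the ReLU network with $m\ge\mathsf{poly}(L,\delta^{-1})$. With probability at least $1-\delta$, a deterministic scan algorithm outputs $f_1,\dots,f_L$ exactly after*
$$(2+o(1))\log_3L+O(\log\log m)$$
*scans, where $o(1)$ refers to $L\to\infty$. Conversely, for fixed $\gamma\in(0,1)$ and large $L$, an algorithm with at most $(2-\gamma)\log_3L$ scans outputs $f_L$ with probability at most $\delta$.*

For polynomial width, the parallel time is $O(\log^3L)$. Here elementary functions and the Gaussian distribution function have unit cost.

For general critical activations, define
$$T^*=\frac{\log L}{\alpha\log(1+1/\alpha)} .$$

**Theorem 2** (three phases). *Suppose $m\ge\mathsf{poly}(L,\varepsilon^{-1},\delta^{-1})$. Each of the following holds with probability at least $1-\delta$.*

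*(a) If $\chi<1$, smoothed Newton reaches $\max_\ell\|y^t_\ell-x_\ell\|^2\le\varepsilon$ at some $t=O(\log\log\frac1\varepsilon)$.*

*(b) If $\chi=1$, it does so at some $t\le(1+o(1))T^*+O(\log\log\frac1\varepsilon)$.*

*(c) If $\chi=1$, $\gamma\in(0,1)$ is fixed and $L$ is large, any given scan algorithm has $\|y^t_L-x_L\|^2\ge\frac12L^{-(1-\gamma/2)/\alpha}$ for all $t\le(1-\gamma)T^*$.*

*(d) If $\chi>1$, there is a constant $c_0>0$ such that any given scan algorithm has $\|y^t_L-x_L\|^2\ge c_0$ for all $t\le c_0L$.*

*The times in (a) and (b) are deterministic. Parts (c) and (d) also hold for every rescaling of $y_L^t$.*

*Remark.* In a wide critical network, the outputs on two orthogonal inputs are at squared distance $\Theta(L^{-1/\alpha})$; see [16] for ReLU and smooth activations. Before the cutoff, the error therefore exceeds the effect of replacing the input by an unrelated one. Just after the cutoff, it is below any fixed inverse power of $L$. Part (d) is tight up to a constant, since $L+1$ scans simulate the sequential pass.

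# 4 Conceptual Messages and Technical Theorems

## 4.1 The Optimal Error Obeys a Scalar Recursion

Fix a scan algorithm. Apply Gram–Schmidt to $y^1_\ell,y^2_\ell,\dots$ to obtain orthonormal vectors $q^1_\ell,q^2_\ell,\dots$. If a residual is zero, choose the next vector from the earlier ones by a fixed rule. Let
$$V^t_\ell=\mathrm{span}\{q^1_\ell,\dots,q^t_\ell\},\qquad S^t_\ell=\|\mathrm{Proj}_{V^t_\ell}\,x_\ell\|^2 .$$
Every vector in $V_\ell^t$, including $y^t_\ell$, has squared distance at least $1-S^t_\ell$ from $x_\ell$.

**Theorem 3** (lower bound). *Suppose $m\ge\mathsf{poly}(L,T,\eta^{-1},\delta^{-1})$. For every scan algorithm, with probability at least $1-\delta$,*
$$S^{t+1}_\ell\le\Phi(S^t_{\ell-1},S^{t+1}_{\ell-1})+\eta\qquad\text{for all }0\le t<T,\ \ell\in[L].\tag{4.1}$$
*If $\chi\le1$, this implies $S^t_\ell\le s^t_\ell+\ell\eta$, and so $\|y^t_\ell-x_\ell\|^2\ge u^t_\ell-\ell\eta$, for all $t\le T$.*

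**Theorem 4** (upper bound). *Suppose $\chi\le1$ and $m\ge\mathsf{poly}(L,2^T,\varepsilon^{-1},\delta^{-1})$. With probability at least $1-\delta$, smoothed Newton satisfies*
$$\|y^t_\ell-x_\ell\|^2\le u^t_\ell+\varepsilon\qquad\text{for all }t\in[T],\ \ell\in[L].$$

We only use $T=O(\log L+\log\log\frac1\varepsilon)$, so the factor $2^T$ keeps the width polynomial.

*Remark.* Grow a Galton–Watson tree with offspring law $(p_k)$ and cut it at depth $\ell$. Give each leaf the number 1. Give an inner vertex the largest number among its children, plus one if that largest number occurs at least twice. The number of the root is the *Horton–Strahler number* of the tree.

It is at most $t+1$ exactly when all children have numbers at most $t+1$ and at most one child has $t+1$. Summing over the number of children gives Definition 2.4. Hence
$$u^t_\ell=\Pr[\text{Horton–Strahler number}>t].$$

## 4.2 Plain Newton Is Slow at the Edge of Chaos

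Let $\mathbf D(z)=\mathrm{diag}(\mathbb 1_{z>0})$. For the ReLU network, the Newton iteration of [7, 21] is
$$y^{t+1}_0=x_0,\qquad y^{t+1}_\ell=\sqrt{2/m}\;\mathbf D(\mathbf W_\ell y^t_{\ell-1})\,\mathbf W_\ell\,y^{t+1}_{\ell-1}.\tag{4.2}$$

**Theorem 5** (plain Newton). *Start (4.2) from independent uniform unit vectors $y^0_0,\dots,y^0_L$, and suppose $m\ge\mathsf{poly}(L,\delta^{-1})$. There is an absolute constant $c_0>0$ such that, with probability at least $1-\delta$, we have $|\cos\angle(y^t_L,f_L)|\le0.1$ for all $t\le c_0L$.*

So a network on which Newton's method is slow may still be easy to parallelize.

# 5 Proof Overview

**Step 1: what a scan can do.** After $t$ scans the algorithm knows $\mathbf W_\ell$ on $V^t_{\ell-1}$, and it can apply any nonlinearity to that information. The next scan reveals one new direction, but can use it only *linearly* before layer $\ell+1$ is reached. The best approximation of $x_\ell$ of this form has squared norm close to $\Phi(S^t_{\ell-1},S^{t+1}_{\ell-1})$. A small-ball estimate shows that cancellation against earlier iterates does not help.

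**Step 2: attaining the bound.** If $\langle\hat y,x_{\ell-1}\rangle=\sqrt s$, then $\psi_s$ and $\dot\psi_s$ are the intercept and slope of this best approximation. At finite width the true overlap differs from the schedule. A direct estimate loses a factor $L$ per scan, which would require width $L^{\Omega(\log L)}$. We show instead that the leading loss in a layer is proportional to the contraction $1-\kappa'(s)$ of that layer. A whole scan then loses only a factor 5.

**Step 3: solving the recursion.** At criticality, a scan that starts from error $u$ has a memory of about $1/\rho(u)$ layers, and it divides the error by about $1+1/\alpha$. After $T^*$ scans the memory covers the network and convergence becomes superlinear. In the chaotic phase, the accurately known part of the network grows by $O(1)$ layers per scan.

**Step 4: exactness.** Once the angular error $\theta$ is polynomially small, each plain Newton step reduces it to $\theta^{5/4}$. When all ReLU signs are correct, one more scan is exact.

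# 6 Notable Extensions

**Perturbed weights.** After the sign pattern at initialization has been computed, it serves for all nearby weights.

**Theorem 6** (perturbation). *Consider the ReLU network with $m\ge\mathsf{poly}(L,\delta^{-1})$. There is an absolute constant $c_0>0$ such that, with probability at least $1-\delta$, the following holds for all matrices with*
$$\|\widetilde{\mathbf W}_\ell-\sqrt{2/m}\,\mathbf W_\ell\|_2\le\omega:=c_0L^{-6}\log^{-3/2}m\qquad(\ell\in[L]).$$
*Given $f_1,\dots,f_L$, the states $\tilde f_0=x_0$, $\tilde f_\ell=\max\{\widetilde{\mathbf W}_\ell\tilde f_{\ell-1},0\}$ can be computed to error $\varepsilon$ by $O(\log\frac1\varepsilon)$ scans of the perturbed weights.*

The gradient descent and SGD runs analyzed in [1] move the weights by $\widetilde O(m^{-1/2})$ times a polynomial in the data parameters. At polynomial width, Theorem 6 therefore covers every forward pass along those runs.

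**Recurrent networks.** Now let $\mathbf W_1=\dots=\mathbf W_L=\mathbf W$ and $b_\ell=\mathbf U\iota_\ell$. Here $\iota_1,\dots,\iota_L$ are fixed unit input tokens, and $\mathbf U$ is an independent matrix with i.i.d. $\mathcal N(0,\sigma^2)$ entries.

**Theorem 7** (RNN). *Theorem 4, and hence Theorem 2(a) and (b), hold for this recurrent network and the modified smoothed Newton iteration of Appendix B.*

# Detailed Proofs

- Section 7 analyzes the schedule.
- Sections 8 and 9 prove Theorems 3 and 4.
- Sections 10, 11 and 12 prove Theorems 2, 1 and 5.
- Appendices A and B prove Theorems 6 and 7.

We write $\mathsf{negl}$ for a quantity bounded by $\mathsf{poly}(L,T,\delta^{-1})\cdot m^{-\Omega(1)}$. "With high probability" means with failure probability $\delta/\mathsf{poly}(L,T)$, for a polynomial large enough to allow a union bound over all uses.

# 7 Properties of the Schedule

**Fact 7.1.** *Let $0\le S\le S'\le1$ and $0\le s\le s'\le1$. If $S\le s+\Delta$ and $S'\le s'+\Delta$ with $\Delta\ge0$, then $\Phi(S,S')\le\Phi(s,s')+\chi\Delta$. In particular, $\Phi$ is monotone.*

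*Proof.* For $s<1$ the partial derivatives of $\Phi$ are $\kappa''(s)(s'-s)$ and $\kappa'(s)$. Both are nonnegative. By convexity of $\kappa'$, their sum is at most $\kappa'(s')\le\chi$. Integrate along the segment between the two points, and use continuity at $(1,1)$. ∎

In terms of errors, the schedule reads $u^{t+1}_\ell=F(u^t_{\ell-1},u^{t+1}_{\ell-1})$, where
$$F(u,u')=r(u)+\kappa'(1-u)\,u',$$
$$r(u)=1-\kappa(1-u)-\kappa'(1-u)\,u=\int_0^u\big(\rho(u)-\rho(v)\big)\,dv .$$
The map $F$ is monotone on $\{0\le u'\le u\le1\}$. Suppose $\chi\le1$ and put $\beta=1+1/\alpha$. Concavity of $\rho$ and Assumption 2.2 give, for $u\in(0,1]$,
$$0<\frac{r(u)}{\rho(u)}\le\frac u2,\qquad\lim_{u\to0}\frac{r(u)}{u\rho(u)}=\frac1\beta,\qquad\rho(u)=\Theta(u^\alpha).\tag{7.1}$$

**Lemma 7.2** (rates). *Let $\bar u_t=\max_{\ell\le L}u^t_\ell$.*

*(a) If $\chi<1$, then $\bar u_t\le\varepsilon$ for some $t=O(\log\log\frac1\varepsilon)$.*

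*(b) If $\chi=1$, then $\bar u_t\le\varepsilon$ for some $t\le(1+o(1))T^*+O(\log\log\frac1\varepsilon)$.*

*(c) If $\chi=1$, $\gamma\in(0,1)$ is fixed and $L$ is large, then $u^t_L\ge L^{-(1-\gamma/2)/\alpha}$ for all $t\le(1-\gamma)T^*$.*

*Proof.* **Geometric phase.** Let $U_0=1$ and $U_{t+1}=r(U_t)/\rho(U_t)$. By (7.1), $U_t=\beta^{-(1+o(1))t}$. Since $\kappa'(1-u)\le1-\rho(u)$, we have $F(U_t,U_{t+1})\le U_{t+1}$. Monotonicity and induction on $t$ and $\ell$ give $\bar u_t\le U_t$.

**Superlinear phase.** By (7.1), there is a constant $C\ge1$ with $u^{t+1}_\ell\le\chi u^{t+1}_{\ell-1}+C\bar u_t^{1+\alpha}$. Let $K=C/(1-\chi)$ in case (a) and $K=CL$ in case (b). Since $u_0^{t+1}=0$, we get $\bar u_{t+1}\le K\bar u_t^{1+\alpha}$, that is,
$$K\bar u_{t+1}^\alpha\le(K\bar u_t^\alpha)^{1+\alpha}.$$
The geometric phase reaches $K\bar u_t^\alpha\le\frac12$ within $O(1)$ steps in case (a), and within $(1+o(1))T^*$ steps in case (b). Another $O(\log\log\frac1\varepsilon)$ steps prove both parts.

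**Lower bound.** For a constant $A\ge1$, let $Y_0=1$ and $Y_{t+1}=(1-e^{-A})\,r(Y_t)/\rho(Y_t)$. We claim that
$$u^t_\ell\ge Y_t\qquad\text{whenever }\ell\ge\ell_t:=\sum_{i<t}\lceil A/\rho(Y_i)\rceil .$$
This holds for $t=0$. Assume it for $t$, and compare $u^{t+1}_{\ell_t+j}$ with the sequence $v_0=0$, $v_{j+1}=F(Y_t,v_j)$, which stays below $Y_t$. Monotonicity gives
$$u^{t+1}_{\ell_t+j}\ge v_j=\big(1-(1-\rho(Y_t))^j\big)\frac{r(Y_t)}{\rho(Y_t)}.$$
The right side is at least $Y_{t+1}$ once $j\ge A/\rho(Y_t)$. This proves the claim.

By (7.1), $Y_t=\big((1-e^{-A})/\beta\big)^{(1+o(1))t}$. Take $t=\lfloor(1-\gamma)T^*\rfloor$, and take $A$ large in terms of $\gamma$. For large $L$ we then have $Y_t\ge L^{-(1-\gamma/2)/\alpha}$, and so $\ell_t=O(AtL^{1-\gamma/2})\le L$. Since $u^t_L$ is nonincreasing in $t$, part (c) follows. ∎

# 8 Theorem 3: Lower Bound for All Scan Algorithms

We use the following standard consequence of rotation invariance; see [3, 22].

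**Fact 8.1** (adaptive queries). *Let $\mathbf W$ be a standard Gaussian matrix independent of a random variable $\mathcal O$. Let $q_1,\dots,q_n$ be orthonormal, where $q_j$ is a function of $\mathcal O$ and $\mathbf Wq_1,\dots,\mathbf Wq_{j-1}$. Then $\mathbf Wq_1,\dots,\mathbf Wq_n$ are i.i.d. $\mathcal N(0,\mathbf I)$ and independent of $\mathcal O$.*

The next claim says that the direction of an affine function of a Gaussian vector cannot align with a purely nonlinear remainder.

**Claim 8.2.** *Let $(\xi_k,R_k)$, $k\in[m]$, be independent pairs with $\xi_k\sim\mathcal N(0,1)$, $\mathbb ER_k=\mathbb ER_k\xi_k=0$ and $\mathbb ER_k^4=O(1)$. Let $y=a+\mathbf M\xi$ for fixed $a,\mathbf M$, not both zero. Then $y\neq0$ almost surely. For every $\epsilon>0$, with probability at least $1-3\epsilon$,*
$$\langle y,R\rangle^2\le O(\epsilon^{-3})\,\|y\|^2 .$$

*Proof.* Put $\nu^2=\|a\|^2+\|\mathbf M\|_F^2$. The variables $R_j\xi_k$ are pairwise orthogonal in $L^2$. Indeed, if $(j,k)\ne(j',k')$, then $\mathbb E[R_j\xi_kR_{j'}\xi_{k'}]$ either has an index that occurs only once, or has the factor $\mathbb E[R_j\xi_j]$. Hence $\mathbb E\langle y,R\rangle^2=O(\nu^2)$. By Markov's inequality, $\langle y,R\rangle^2\le O(\nu^2/\epsilon)$ with probability at least $1-\epsilon$.

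By the singular value decomposition, $\|y\|^2$ has the law of $\sum_i(a_i'+\mu_i\xi_i)^2$ with $\sum_i(a_i'^2+\mu_i^2)=\nu^2$. Using $e^{-z}\le(1+2z)^{-1/2}$ for $z\ge0$, we get for every $\theta>0$
$$\mathbb Ee^{-\theta\|y\|^2}=\prod_i\frac{\exp\big(-\frac{\theta a_i'^2}{1+2\theta\mu_i^2}\big)}{\sqrt{1+2\theta\mu_i^2}}\le\prod_i\big(1+2\theta\mu_i^2+2\theta a_i'^2\big)^{-1/2}\le(1+2\theta\nu^2)^{-1/2}.$$
The choice $\theta=1/(2\epsilon^2\nu^2)$ gives $\Pr[\|y\|\le\epsilon\nu]\le2\epsilon$. Combine the two bounds. ∎

*Proof of Theorem 3.* Fix $\ell$ and $t$. Abbreviate $\mathbf W=\mathbf W_\ell$, $b=b_\ell$, $x=x_{\ell-1}$, $q_i=q^i_{\ell-1}$, $S=S^t_{\ell-1}$ and $S'=S^{t+1}_{\ell-1}$. Write
$$x=\sum_{i\le t}v_iq_i+\tau(\lambda q_{t+1}+\lambda'q'),$$
where $q'\perp V^{t+1}_{\ell-1}$ is a unit vector, $\|v\|^2=S$, $\tau=\sqrt{1-S}$, $\lambda^2+\lambda'^2=1$ and $\tau^2\lambda^2=S'-S$.

**Conditioning.** Let $\mathcal O$ consist of the other weight matrices, all biases, and the algorithm's coins. It determines $x$. Given $\mathcal O$, each query $y^i_{\ell-1}$ is a function of the earlier answers of $\mathbf W$. By Fact 8.1,
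$$\mathbf G=(\mathbf Wq_1,\dots,\mathbf Wq_t),\qquad\xi=\mathbf Wq_{t+1},\qquad\xi'=\mathbf Wq'$$
have i.i.d. standard Gaussian entries and are independent of $\mathcal O$.

Let $\mathcal F=(\mathcal O,\mathbf G)$. It determines the first $t$ scans, the specification of scan $t+1$, and $y^{t+1}_{\ell-1}$. Hence it determines $v,\tau,\lambda,\lambda'$ and $V^t_\ell$. Given $\mathcal F$, the vector $y^{t+1}_\ell$ is an affine function of $\xi$.

**Decomposition.** Define, coordinatewise,
$$A=\mathbb E_Z\,\phi(\mathbf Gv+b+\tau Z),\qquad B=\mathbb E_Z\big[Z\phi(\mathbf Gv+b+\tau Z)\big]=\tau\,\mathbb E_Z\,\phi'(\mathbf Gv+b+\tau Z),$$
and define $R$ by
$$\sqrt m\,h_\ell=\phi\big(\mathbf Gv+b+\tau(\lambda\xi+\lambda'\xi')\big)=A+\lambda B\circ\xi+R.\tag{8.1}$$
Given $\mathcal F$, the pairs $(\xi_k,R_k)$ are independent and $\mathbb ER_k=0$. Since $\mathbb E[\xi_k\mid\lambda\xi_k+\lambda'\xi_k']=\lambda(\lambda\xi_k+\lambda'\xi_k')$, we also have $\mathbb ER_k\xi_k=0$. Since $\phi$ is Lipschitz, $|B_k|=O(1)$ and $|R_k|=O(1+|\xi_k|+|\xi_k'|)$.

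**The main term.** The unit vector $(v,\tau)$ may depend on $\mathbf G$ and $b$, so we bound $A$ and $B$ uniformly. For a *fixed* unit vector $(v,\tau)$, the coordinates of each of $A$ and $B$ are i.i.d. and $O(1)$-subgaussian. By (2.1),
$$\mathbb EA_k^2=\kappa(\|v\|^2),\qquad\mathbb EB_k^2=\tau^2\kappa'(\|v\|^2).$$
With high probability $\|\mathbf G\|_2\le3\sqrt m$, and then $A/\sqrt m$ and $B/\sqrt m$ are $O(1)$-Lipschitz in $(v,\tau)$. Apply Bernstein's inequality on a $\frac1m$-net of the unit sphere, which has size $m^{O(T)}$. With high probability,
$$\tfrac1m\|A\|^2=\kappa(S)\pm\mathsf{negl},\qquad\tfrac1m\|B\|^2=\tau^2\kappa'(S)\pm\mathsf{negl}.$$
Given $\mathcal F$, the variable $\|A+\lambda B\circ\xi\|^2$ has mean $\|A\|^2+\lambda^2\|B\|^2$ and variance $O(\|A\|^2+m)$. By Chebyshev's inequality, with high probability,
$$\tfrac1m\|A+\lambda B\circ\xi\|^2=\Phi(S,S')\pm\mathsf{negl}.\tag{8.2}$$

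**The remainder.** Given $\mathcal F$, the space $V_\ell^t$ is fixed, so $\mathbb E\|\mathrm{Proj}_{V^t_\ell}R\|^2=O(t)$. The component of $y^{t+1}_\ell$ orthogonal to $V^t_\ell$ is affine in $\xi$. If it is not identically zero, Claim 8.2 bounds $\langle q^{t+1}_\ell,R\rangle^2$. Otherwise $\mathcal F$ determines $q^{t+1}_\ell$, and $\mathbb E\langle q^{t+1}_\ell,R\rangle^2=O(1)$. In both cases, with high probability,
$$\|\mathrm{Proj}_{V^{t+1}_\ell}R\|^2\le\mathsf{poly}(L,T,\delta^{-1}).\tag{8.3}$$

**Conclusion.** Since $x$ is independent of $(\mathbf W,b)$, Chebyshev's inequality gives, with high probability,
$$\|h_\ell\|=1\pm\mathsf{negl}.\tag{8.4}$$
Project (8.1) onto $V^{t+1}_\ell$ and use (8.2)–(8.4). This gives $S^{t+1}_\ell\le\Phi(S,S')+\mathsf{negl}$, which is (4.1) for large $m$.

Finally, $S^0_\ell=s^0_\ell=0$ and $S^t_0\le s^t_0$. If $\chi\le1$, Fact 7.1 and induction on $\ell$ give $S^t_\ell\le s^t_\ell+\ell\eta$. ∎

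# 9 Theorem 4: Convergence of Smoothed Newton

Throughout this section $\chi\le1$.

## 9.1 One Layer

Let $x$ be a unit vector, $y$ any vector, and $s\in[0,1]$. Let $\hat y$ be a unit vector or zero. Put $c=\langle\hat y,x\rangle$, and let $x_\perp,y_\perp$ be the images of $x,y$ under $\mathbf I-\hat y\hat y^\top$. For $w\sim\mathcal N(0,\mathbf I)$, the mean squared error of one neuron in (2.2) is
$$\mathcal E=\mathbb E\Big(\psi_s(\langle w,\hat y\rangle,b)+\dot\psi_s(\langle w,\hat y\rangle,b)\,\langle w,y_\perp\rangle-\phi(\langle w,x\rangle+b)\Big)^2 .$$
Assume that $\|\hat y\|=1$, or that $\hat y=0$ and $s=0$. Then $\langle w,y_\perp\rangle$ is independent of $\langle w,\hat y\rangle$. Also, $\sqrt s\langle w,\hat y\rangle+\sqrt{1-s}\,Z$ is a standard Gaussian whose correlation with $\langle w,x\rangle$ is $\hat s:=c\sqrt s$. Expand the square, integrate by parts in the direction $y_\perp$, and use (2.1):
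$$\mathcal E=1+\kappa(s)-2\kappa(\hat s)+\kappa'(s)\|y_\perp\|^2-2\kappa'(\hat s)\langle y_\perp,x_\perp\rangle.\tag{9.1}$$

**Lemma 9.1** (mismatch). *Let $u=1-s$ and $\Delta\in(0,1]$. Suppose that either $\hat y=0$ and $s=0$, or else*
$$\|\hat y\|=1,\qquad s\ge p_0,\qquad c\ge0,\qquad|c^2-s|\le\Delta .$$
*Suppose also that $\|y-x\|^2\le u'+e$, where $0\le u'\le u$ and $4\Delta\le e\le5\Delta$. Then*
$$\mathcal E\le F(u,u')+e+8\Delta\rho(\Delta)+\Delta^2/p_0 .$$

*Proof.* In both cases $|\hat s-s|\le\Delta$, $(c-\sqrt s)^2\le\Delta^2/p_0$ and $\|x_\perp\|^2=1-c^2\le u+\Delta$. Rewrite (9.1) as
$$\mathcal E=\kappa'(s)\|y_\perp-x_\perp\|^2+\underbrace{1+\kappa(s)-2\kappa(\hat s)-\kappa'(s)(1-c^2)}_{\mathcal E_1}+\underbrace{2\big(\kappa'(s)-\kappa'(\hat s)\big)\langle y_\perp,x_\perp\rangle}_{\mathcal E_2}.$$
The first term is at most $\kappa'(s)(u'+e)$.

Convexity gives $\kappa(\hat s)\ge\kappa(s)+\kappa'(s)(\hat s-s)$. Therefore
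$$\mathcal E_1\le r(u)+\kappa'(s)(c-\sqrt s)^2\le r(u)+\Delta^2/p_0 .$$

For the last term, note that
$$2|\langle y_\perp,x_\perp\rangle|\le3\|x_\perp\|^2+\|y_\perp-x_\perp\|^2\le4u+8\Delta .$$
Let $d=|\kappa'(s)-\kappa'(\hat s)|=|\rho(u)-\rho(1-\hat s)|$. The function $\rho$ is concave and increasing with $\rho(0)=0$. So it is subadditive, and for $u>0$ any chord with an endpoint at $u$ has slope at most $\rho(u)/u$. These facts give $d\le\rho(\Delta)$ and $ud\le\rho(u)\Delta$. Since $\rho(u)\le1-\kappa'(s)$ and $4\Delta\le e$,
$$\mathcal E_2\le4\rho(u)\Delta+8\Delta\rho(\Delta)\le(1-\kappa'(s))\,e+8\Delta\rho(\Delta).$$
Adding the three bounds proves the lemma. ∎

## 9.2 Proof of Theorem 4

By Assumption 2.2, we may replace $\varepsilon$ by $\min\{\varepsilon,1/\mathsf{poly}(L)\}$ and assume
$$\varepsilon<p_0,\qquad8\rho(\varepsilon)+\varepsilon/p_0\le\tfrac1{2L}.$$
Put $\Delta_t=5^{t-T}\varepsilon$. Let $\mathcal E^{t+1}_\ell$ denote $\mathcal E$ for $x=x_{\ell-1}$, $y=y^{t+1}_{\ell-1}$, and the $s,\hat y$ of Definition 2.5. With probability at least $1-\delta$, the following hold at every layer in the first $T$ scans.

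**(I)** $S^t_\ell\le s^t_\ell+\Delta_0$.

**(II)** If $\|y^{t+1}_{\ell-1}\|\le3$, then $\|y^{t+1}_\ell-x_\ell\|^2\le\mathcal E^{t+1}_\ell+\frac{\Delta_0}{2L}$.

Statement (I) is Theorem 3 with $\eta=\Delta_0/L$.

For (II), observe that all iterates at layer $\ell-1$ depend only on the first $\ell-1$ layers. Condition on those layers. Then $\|y^{t+1}_\ell-h_\ell\|^2$ is an average of $m$ i.i.d. variables with mean $\mathcal E_\ell^{t+1}=O(1)$ and variance $O(1)$. Also $\|h_\ell-x_\ell\|=\mathsf{negl}$ by (8.4). Chebyshev's inequality gives (II).

We now show by induction on $t$ that
$$\|y^t_\ell-x_\ell\|^2\le u^t_\ell+\Delta_t\qquad\text{for all }0\le\ell\le L.\tag{9.2}$$
This holds for $t=0$. Assume it for some $t<T$.

We first check the hypothesis of Lemma 9.1 on $\hat y$, with $\Delta=\Delta_t$ and $s=s^t_{\ell-1}$. If $t=0$, then $\hat y=0$ and $s=0$. If $t\ge1$, then $s\ge p_0$, so (9.2) gives $\|y^t_{\ell-1}-x_{\ell-1}\|<1$. Hence $\|\hat y\|=1$ and $c>0$. Moreover,
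$$1-c^2\le\|y^t_{\ell-1}-x_{\ell-1}\|^2\le1-s+\Delta_t,\qquad c^2\le S^t_{\ell-1}\le s+\Delta_t .$$

Next we show by induction on $\ell$ that
$$\|y^{t+1}_\ell-x_\ell\|^2\le u^{t+1}_\ell+\big(4+\tfrac\ell L\big)\Delta_t .$$
At $\ell=0$ the left side is zero. If the bound holds at $\ell-1$, then $\|y^{t+1}_{\ell-1}\|\le3$. Apply (II) and Lemma 9.1 with $u'=u^{t+1}_{\ell-1}$ and $e=(4+\frac{\ell-1}L)\Delta_t$. The error at layer $\ell$ is at most $u^{t+1}_\ell+e+\frac{\Delta_t}{2L}+\frac{\Delta_0}{2L}$, as required.

Since $5\Delta_t=\Delta_{t+1}$, this proves (9.2) for $t+1$. Finally, $\Delta_t\le\varepsilon$ for all $t\le T$. ∎

# 10 Theorem 2: The Three Phases

Parts (a) and (b) follow from Theorem 4 and Lemma 7.2, each applied with $\varepsilon/2$. Part (c) follows from Lemma 7.2(c) and Theorem 3 with $\eta=\frac12L^{-1-1/\alpha}$.

For (d), we have $\kappa'(0)<1<\kappa'(1)$, so $\kappa'(\bar s)=1$ for some $\bar s\in(0,1)$. The function $\kappa(s)-s$ increases strictly on $[\bar s,1]$ and vanishes at 1. Hence $\mu:=\bar s-\kappa(\bar s)>0$.

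Apply Theorem 3 with $T=L$ and $\eta=\mu/4$. Whenever $S^t_{\ell-1}\le\bar s$, monotonicity gives
$$S^{t+1}_\ell\le\Phi\big(\bar s,\max\{\bar s,S^{t+1}_{\ell-1}\}\big)+\eta\le\max\{\bar s,S^{t+1}_{\ell-1}\}-\mu/2 .$$
Put $K=\lceil2/\mu\rceil$. Starting from $S^0_\ell=0$, induction on $t$ shows that $S^t_\ell\le\bar s$ for all $\ell\ge Kt$. So for $t\le L/K$ the squared error at layer $L$ is at least $1-\bar s$.

Both lower bounds apply to every vector of $V^t_L$, and thus to every rescaling of $y_L^t$. ∎

# 11 Theorem 1: Exact Evaluation of ReLU Networks

By (8.4), with high probability $\|f_\ell\|\in[\frac12,2]$ for all $\ell$. Since $T^*=2\log_3L$, the converse part of Theorem 1 follows from Theorem 2(c).

The algorithm runs smoothed Newton and then switches to (4.2). In both stages, $y^t_\ell$ depends only on $\mathbf W_1,\dots,\mathbf W_\ell$. Let $\mathcal A^t_\ell(\theta)$ be the event that, for all $j\le\ell$,
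$$y^t_j\neq0,\qquad\angle(y^t_j,f_j)\le\theta,\qquad\|f_j\|\in[\tfrac12,2].$$

**Lemma 11.1** (local convergence). *If scan $t+1$ uses (4.2) and $\theta\in(0,1]$, then*
$$\Pr\big[\mathcal A^t_L(\theta)\setminus\mathcal A^{t+1}_L(\theta^{5/4})\big]\le32L^3\sqrt\theta .$$

*Proof.* Let $e_\ell=y^{t+1}_\ell-f_\ell$, $\mathbf D'=\mathbf D(\mathbf W_\ell y^t_{\ell-1})$ and $\mathbf D=\mathbf D(\mathbf W_\ell f_{\ell-1})$. Then $e_0=0$ and
$$e_\ell=\sqrt{2/m}\;\mathbf D'\mathbf W_\ell e_{\ell-1}+\sqrt{2/m}\,(\mathbf D'-\mathbf D)\mathbf W_\ell f_{\ell-1}.$$
Condition on the first $\ell-1$ layers, and suppose $\mathcal A^t_{\ell-1}(\theta)$ holds. The rows of $\mathbf W_\ell$ are symmetric, so the first term has mean squared norm $\|e_{\ell-1}\|^2$, as in [1, Fact 7.2].

A row contributes to the second term only if its projection onto the plane of $y^t_{\ell-1}$ and $f_{\ell-1}$ lies in one of two wedges. Each wedge has angle at most $\theta$ and borders the line orthogonal to $f_{\ell-1}$. In polar coordinates, the mean squared norm of the second term is at most
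$$\frac4\pi\|f_{\ell-1}\|^2\int_0^\theta\sin^2z\,dz\le2\theta^3 .$$

The events $\mathcal A^t_\ell(\theta)$ decrease in $\ell$. Minkowski's inequality and induction on $\ell$ therefore give
$$\mathbb E\big[\|e_\ell\|^2\,\mathbb 1_{\mathcal A^t_{\ell-1}(\theta)}\big]\le2\ell^2\theta^3 .$$
By Markov's inequality, the probability that $\mathcal A^t_L(\theta)$ holds and some $\|e_\ell\|$ exceeds $\frac14\theta^{5/4}$ is at most $32L^3\sqrt\theta$. On the rest of $\mathcal A^t_L(\theta)$, every new angle is at most $\arcsin(\frac12\theta^{5/4})\le\theta^{5/4}$. ∎

*Proof of Theorem 1.* Let $\theta_0=(\delta/(CL^3))^2$ for a large constant $C$, and let $\theta_{j+1}=\theta_j^{5/4}$. Apply Theorem 2(b) with $\varepsilon=\theta_0^2/4$. With probability at least $1-\delta/2$, the event $\mathcal A^{t}_L(\theta_0)$ holds at a deterministic time
$$t\le(2+o(1))\log_3L+O(\log\log m).$$

Now run (4.2) for $J=O(\log\log m)$ steps, so that $Lm\theta_J\le\delta/4$. By Lemma 11.1, the event $\mathcal A^{t+J}_L(\theta_J)$ holds except with additional probability $\sum_j32L^3\sqrt{\theta_j}\le\delta/4$.

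Given the first $\ell-1$ layers, on $\mathcal A^{t+J}_{\ell-1}(\theta_J)$ each row of $\mathbf W_\ell$ separates $y^{t+J}_{\ell-1}$ from $f_{\ell-1}$ with probability at most $\theta_J/\pi$. So all $Lm$ signs are correct, except with further probability $\delta/4$. One more step of (4.2) then returns $f_1,\dots,f_L$. ∎

# 12 Theorem 5: Lower Bound for Plain Newton

Take $T=L$ and write $y^*_\ell=f_\ell$. Put $i^-=i-1$ for $i\ge1$, and $*^-=*$. For every index $i\ne0$,
$$y^i_\ell=\sqrt{2/m}\;\mathbf D(\mathbf W_\ell y^{i^-}_{\ell-1})\,\mathbf W_\ell y^i_{\ell-1}.$$
Let $C^{ij}_\ell=\cos\angle(y^i_\ell,y^j_\ell)$. Condition on the earlier layers and their initial guesses, and let $(g_i)$ be standard Gaussians with correlations $C_{\ell-1}^{ij}$.

By symmetry, $2\,\mathbb E[\mathbb 1_{g_{i^-}>0}\,g_i^2]=1$. By Chebyshev's inequality, with high probability all norms change by a factor $1\pm\mathsf{negl}$, and
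$$C^{ij}_\ell=2\,\mathbb E\big[\mathbb 1_{g_{i^-}>0}\,\mathbb 1_{g_{j^-}>0}\,g_ig_j\big]\pm\mathsf{negl}\qquad(i,j\ne0).\tag{12.1}$$
Also $|C^{0j}_\ell|=\mathsf{negl}$ for all $j\ne0$ and $\ell\ge0$, because $y^0_\ell$ is independent of $y^j_\ell$.

Let $I_t=\{0,\dots,t,*\}$. We find absolute constants $\varepsilon_0\le0.1$ and $K$ such that, for $\ell\ge Kt$, all cosines between distinct indices of $I_t$ have absolute value at most $\varepsilon_0$. This holds for $t=0$. Assume it for $t$, and let $\ell>Kt$.

Fix $i\in I_t\setminus\{0\}$. Let $\Sigma$ be the correlation matrix of $g_J$, where $J$ is the set $\{t,i^-,i\}$. Regress $g_{t+1}$ on $g_J$ in (12.1). This gives
$$C^{t+1,i}_\ell=\sum_{j\in J}k_j\,C^{t+1,j}_{\ell-1}\pm\mathsf{negl},\qquad k=2\,\Sigma^{-1}\,\mathbb E\big[\mathbb 1_{g_t>0}\,\mathbb 1_{g_{i^-}>0}\,g_i\,g_J\big].$$
At $\Sigma=\mathbf I$ there are two cases.

- If $1\le i<t$, the only nonzero entry of $k$ is $k_i=\frac12$.
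- If $i=t$ or $i=*$, then $|J|=2$, and the entries of $k$ are $\frac12$ and $\frac1\pi$.

The vector $k$ is continuous in $\Sigma$ near $\mathbf I$, and $\frac12+\frac1\pi<0.9$. So $\|k\|_1\le0.9$ if $\varepsilon_0$ is small enough. Therefore
$$\max_{i\in I_t}|C^{t+1,i}_\ell|\le0.9\max_{i\in I_t}|C^{t+1,i}_{\ell-1}|+\mathsf{negl}.$$
Choose $K$ with $0.9^K\le\varepsilon_0/2$. The left side is then at most $\varepsilon_0$ for $\ell\ge K(t+1)$, which completes the induction. The theorem follows with $c_0=1/K$. ∎

# Appendix

## A Extension to Perturbed Weights

Write $\overline{\mathbf W}_\ell=\sqrt{2/m}\,\mathbf W_\ell$, $g_\ell=\overline{\mathbf W}_\ell f_{\ell-1}$ and $\mathbf D_\ell=\mathbf D(g_\ell)=\mathbf D(f_\ell)$. For $1\le j<\ell\le L$, let
$$\mathbf J_{\ell,j}=\overline{\mathbf W}_\ell\mathbf D_{\ell-1}\cdots\mathbf D_{j+1}\overline{\mathbf W}_{j+1}.$$
Let $\widetilde{\mathbf J}_{\ell,j}$ be the same product with the perturbed weights and the same matrices $\mathbf D$.

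**Lemma A.1** ([1, Lemma 7.3(a),(d)]). *Let $m\ge\Omega(L\log L)$ and $1\le k\le O(\frac m{L\log m})$. With probability at least $1-e^{-\Omega(m/L)}-e^{-\Omega(k\log m)}$, every $\mathbf J_{\ell,j}$ has spectral norm $O(\sqrt L)$, and all its $k\times k$ submatrices have spectral norm $O(\sqrt{k\log m/m})$.*

*Proof of Theorem 6.* **Matrix bounds.** Replace the weight matrices one at a time. The difference $\widetilde{\mathbf J}_{\ell,j}-\mathbf J_{\ell,j}$ becomes a sum of at most $L$ terms. Each consists of an unperturbed product, one weight perturbation, and a shorter perturbed product. Since $\omega L^{3/2}$ is small, induction on $\ell-j$ gives
$$\|\widetilde{\mathbf J}_{\ell,j}\|_2=O(\sqrt L),\qquad\|\widetilde{\mathbf J}_{\ell,j}-\mathbf J_{\ell,j}\|_2=O(L^2\omega).$$
Take $k=\lfloor c_1m/(L^2\log m)\rfloor$ for a small constant $c_1$. Every $k\times k$ submatrix of $\widetilde{\mathbf J}_{\ell,j}$ then has norm at most $\frac1{2L}$.

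Given the earlier layers, the coordinates of $g_\ell$ are i.i.d. $\mathcal N(0,2\|f_{\ell-1}\|^2/m)$, and we may assume $\|f_{\ell-1}\|\in[\frac12,2]$. Put $\zeta=c_2k/m^{3/2}$ for a small constant $c_2$. By the Chernoff bound, with high probability at most $k/4$ coordinates of each $g_\ell$ lie in $[-\zeta,\zeta]$.

**The iteration.** For a tuple $R=(R_1,\dots,R_L)$, run the scan
$$y_0=x_0,\qquad z_\ell(R)=\widetilde{\mathbf W}_\ell y_{\ell-1},\qquad y_\ell=\mathbf D_\ell z_\ell(R)+R_\ell,$$
and set $\Psi(R)_\ell=\max\{z_\ell(R),0\}-\mathbf D_\ell z_\ell(R)$. At a fixed point of $\Psi$ we have $y_\ell=\tilde f_\ell$. Unrolling the scan gives
$$z_\ell(R)=z_\ell(0)+\sum_{j<\ell}\widetilde{\mathbf J}_{\ell,j}R_j,$$
$$z_\ell(0)-g_\ell=(\widetilde{\mathbf W}_\ell-\overline{\mathbf W}_\ell)f_{\ell-1}+\sum_{j<\ell}\widetilde{\mathbf J}_{\ell,j}\mathbf D_j(\widetilde{\mathbf W}_j-\overline{\mathbf W}_j)f_{j-1}.$$
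Hence $\|z_\ell(0)-g_\ell\|\le\omega_1$ for some $\omega_1=O(L^{3/2}\omega)$.

**Contraction.** Let $\mathcal K$ be the closed set of tuples in which every $R_\ell$ is $\frac k2$-sparse and has norm at most $2\omega_1$. For $R\in\mathcal K$, we have $\|z_\ell(R)-g_\ell\|=O(L^3\omega)$.

The vector $\Psi(R)_\ell$ is supported on coordinates where $z_\ell(R)$ and $g_\ell$ differ in sign. We count these as in [1, Claim 8.3]. Each such coordinate either started in $[-\zeta,\zeta]$ or moved by more than $\zeta$. For small $c_0$, their number is at most
$$k/4+O(L^6\omega^2/\zeta^2)\le k/2 .$$

Each coordinate of $\Psi(R)_\ell$ is a 1-Lipschitz function of the same coordinate of $z_\ell(R)$, and this function vanishes at $g_\ell$. Restrict to the support and use the submatrix bound:
$$\|\Psi(R)_\ell\|\le\omega_1+L\cdot\tfrac1{2L}\cdot2\omega_1=2\omega_1 .$$
So $\Psi$ maps $\mathcal K$ into itself. For $R,R'\in\mathcal K$, all vectors $R_j-R_j'$ and $\Psi(R)_\ell-\Psi(R')_\ell$ are $k$-sparse. The same submatrix bound gives
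$$\max_\ell\|\Psi(R)_\ell-\Psi(R')_\ell\|\le\tfrac12\max_\ell\|R_\ell-R'_\ell\| .$$
Iterating from $R=0$ therefore converges to a fixed point. After $t$ scans, the error in each $y_\ell$ is $O(L^{3/2}\omega_12^{-t})=O(2^{-t})$. ∎

## B Extension to Recurrent Networks

We make two changes to (2.2). We replace $s$ by $\min\{s,1-\frac1m\}$. We also add $m^{-1/8}\mathbf e_{t+1}$ to the right side, where $\mathbf e_{t+1}$ is a standard basis vector.

The induction in Section 9.2 uses randomness only through (I) and (II). It uses (I) for scan $t$ only after showing that all iterates of scans $1,\dots,t$ have norm at most 3. It suffices to prove (I) under this condition, together with (II).

**Uniform concentration.** Generate the vectors $x_\ell,y^1_\ell,\dots,y^T_\ell$ in order of increasing $\ell$. This takes $n=L(T+1)$ adaptive products with $\mathbf W$. By Fact 8.1, in Gram–Schmidt coordinates they are products with a standard Gaussian matrix $\mathbf G\in\mathbb R^{m\times n}$ that is independent of the biases. Each $b_\ell$ has i.i.d. $\mathcal N(0,\sigma^2)$ coordinates.

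Consider the functions of $(w,b)\in\mathbb R^n\times\mathbb R$ of the forms
$$\phi(\langle w,v_1\rangle+b)\qquad\text{and}\qquad\psi_s(\langle w,v_1\rangle,b)+\dot\psi_s(\langle w,v_1\rangle,b)\,\langle w,v_2\rangle ,$$
where $\|v_1\|\le1$, $\|v_2\|\le3$, and $s$ belongs to the modified schedule. They are $O(1)$-subgaussian.

With high probability, all rows of $\mathbf G$ and all bias coordinates have norm at most $m^{1/8}$. At such points the functions are $O(m^{1/8})$ in absolute value. They are also $\mathsf{poly}(m)$-Lipschitz in $(v_1,v_2)$, because $s\le1-\frac1m$ makes $\dot\psi_s$ an $O(\sqrt m)$-Lipschitz function of its first argument.

Apply Bernstein's inequality on a net of size $m^{O(n)}$. With high probability, at every layer, the empirical mean of the product of any two such functions is within $m^{-3/8}$ of its expectation.

Fix $\ell$. Let $\varphi_*$ and $\varphi_i$ be the functions that generate the coordinates of $\sqrt m\,h_\ell$ and $\sqrt m\,(y^i_\ell-m^{-1/8}\mathbf e_i)$. Expectations below are over a fresh $(w,b)$, with the parameters of these functions held fixed. If $\|y^i_{\ell-1}\|,\|y^j_{\ell-1}\|\le3$, then
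$$\langle y^i_\ell,y^j_\ell\rangle=\mathbb E\varphi_i\varphi_j+m^{-1/4}\mathbb 1_{i=j}\pm O(m^{-3/8}),\qquad\langle y^i_\ell,x_\ell\rangle=\mathbb E\varphi_i\varphi_*\pm O(m^{-3/8}).\tag{B.1}$$

**Statement (II).** By (B.1),
$$\|y^{t+1}_\ell-x_\ell\|^2=\mathbb E(\varphi_{t+1}-\varphi_*)^2+O(m^{-1/4}).$$
In the cases where Section 9.2 applies (II), this expectation is given by (9.1) with the modified $s$ and with $c\ge0$. The modification moves $s$ and $\hat s$ by at most $\frac1m$. So it changes (9.1) by $O(\frac1m+\rho(\frac1m))=O(m^{-\alpha})$. This proves (II) in those cases.

**Statement (I).** For $a\in\mathbb R^{t+1}$, put $y=\sum_{i\le t+1}a_iy^i_\ell$ and $\varphi=\sum_{i\le t+1}a_i\varphi_i$. Given $b$ and the component of $w$ in $V^t_{\ell-1}$, the function $\varphi$ is affine in $\xi=\langle w,q^{t+1}_{\ell-1}\rangle$.

Apply the decomposition (8.1) to a single neuron: $\varphi_*=A+\lambda B\xi+R$. The remainder $R$ is orthogonal to $\varphi$, and $\mathbb E(A+\lambda B\xi)^2=\Phi(S^t_{\ell-1},S^{t+1}_{\ell-1})$. By Cauchy–Schwarz and (B.1),
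$$\langle y,x_\ell\rangle\le\sqrt{\Phi(S^t_{\ell-1},S^{t+1}_{\ell-1})\;\mathbb E\varphi^2}+O(\sqrt T\,m^{-3/8})\|a\|,\qquad\|y\|^2\ge\mathbb E\varphi^2+\tfrac12m^{-1/4}\|a\|^2 .$$
The second inequality shows that $y^1_\ell,\dots,y^{t+1}_\ell$ are linearly independent, so they span $V^{t+1}_\ell$. Divide the first inequality by $\|y\|$ and maximize over $a$:
$$\sqrt{S^{t+1}_\ell}\le\sqrt{\Phi(S^t_{\ell-1},S^{t+1}_{\ell-1})}+O(\sqrt T\,m^{-1/4}).$$
This is (4.1) with $\eta=\mathsf{negl}$, for all scans up to which the norm condition holds. Fact 7.1 then gives (I), which completes the proof of Theorem 7. ∎
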